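# Learning Feature Nonlinearities from Arbitrarily Dependent Features with Cycle-Regularized Binned Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binned regression assigns a piecewise-constant gain function to each feature. The efficient methods whose error is known to scale with the total number $k$ of jumps require independent features or a well-conditioned design. We ask what can be achieved when nothing is assumed about the features. For two features, we give a polynomial-time convex estimator with mean squared error $O(\sigma^2k\log^6 n/n)$ for every design, every binning and all jump sizes. This is optimal up to logarithms. It holds although constrained least squares is NP-hard, and although every seminorm penalty that treats the features separately can have error of order $\sigma^2/\sqrt n$. Our penalty is built by repeatedly rebinning the data and cancelling noise along short cycles of the binned matrix. For $p$ features, the same construction is consistent with about $k^{p/2}$ samples, compared with $k^p$ for optimal dyadic trees. We also obtain distribution-free guarantees on new samples, and fast rates for sparse regression from interval sums and pairwise differences.

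## 1 Introduction

Binning turns an additive model into a linear one. The range of feature $j$ is split into $b_j$ intervals, and sample $i$ is encoded by its bin labels $x_{i1},\dots,x_{ip}$. With $X_{\rm bin}$ denoting the resulting one-hot matrix, the predictions are
$$(X_{\rm bin}\beta)_i=\sum_{j\le p}\beta^j_{x_{ij}}.\tag{1.1}$$
Oymak, Mahdavi and Chen [1] fit (1.1) by projected gradient descent over vectors with few jumps. Their sample complexity is proportional to the number of jumps, up to a logarithm, provided that the features are independent and the number of bins is bounded.

Independence fails in many uses of additive models, such as age and calendar year, or location and time. Under dependence, large jumps in different features can cancel on almost all samples. What remains may be barely correlated with any single bin, which misleads gradient steps and the usual penalties. Exhaustive search over jump locations is unaffected, but takes exponential time. We therefore ask: *Can an efficient algorithm pay only for the number of jumps, however the features depend on one another?*

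We show that the answer is yes for two features, and we make partial progress for more. We measure error on the predictions, since $\beta$ need not be identifiable.

**Contributions.** We introduce Cycle-Regularized Binned Regression (CBR), a generalized Lasso whose penalty is computed from the design. For two features it satisfies an oracle inequality with leading constant one and remainder $\sigma^2k\,\mathrm{polylog}(n)/n$. There is no condition on correlations, bin sizes, jump spacing or amplitudes. For any fixed number $p\ge2$ of features we obtain, up to logarithms, the rate
$$\sigma^2\min\{k\,n^{-2/p},\ k^{p-1}/n\}.$$
We do not know whether this is the best polynomial-time rate when $p\ge3$. We also prove that two standard approaches, exact least squares and feature-wise seminorm penalties, already break down at $p=2$.

### 1.1 Related work

The closest estimators are binarsity [2], the fused lasso additive model [3] and additive trend filtering [4]. The fast rate in [2] requires a restricted eigenvalue condition. The bounds in [3, 4] tolerate dependence, but decay no faster than $n^{-2/3}$ for step functions and grow with the total variation of the components. Recent minimax results for dependent designs [5] concern smooth components under density bounds. Optimal dyadic trees [6, 7, 8] need no condition on the design or the amplitudes. They treat (1.1) as a function on about $k^p$ boxes, which gives the rate $\sigma^2k^p/n$ up to logarithms. This is the best earlier guarantee of that kind known to us.

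For general sparse regression, ill-conditioned designs are an obstacle to efficient algorithms [9] and to coordinate-wise penalties [10]. Our lower bound uses nearly collinear pairs, as [10] does. Kelner, Koehler, Meka and Rohatgi showed that adapting the Lasso to the design succeeds when the dependency graph has small treewidth [11], or when the covariance has few outlying eigenvalues [12]. We follow that philosophy without either assumption.

Several ingredients have precedents. It is classical that alternating closed paths annihilate sums $f(x)+g(y)$ [13]. Short cycles have been used for graph sparsification [14], and cycle updates for solving Laplacian systems [15]. Our telescoping identity is a Kaczmarz expansion [16], and our potential resembles that of the cut-matching game [17]. The pairing argument for odd $p$ adapts work on even covers [18, 19]. The passage to an oracle inequality is standard [20, 21]. The new step is to combine short cycles with rebinning by residual noise variance, so that the penalty dominates the noise while charging little to each jump.

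**Notation.** The entries of $X_{\rm bin}$ are $0$ or $1$. Unless stated otherwise, we do not center the blocks $\beta^j$, so an intercept is included. The total number of jumps is $\|\beta\|_{PC}=\sum_j|\{a:\beta^j_a\ne\beta^j_{a+1}\}|$. The constraint set of [1], with $s_G$ active features and $s_L$ jumps each, has $\|\beta\|_{PC}\le s_Gs_L$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for basis vectors, and $C$ for absolute constants. Throughout, $p\ge2$ and
$$\ell=8\lceil\log_2n\rceil+8,\qquad h=\begin{cases}4,&p\text{ even},\\2\ell,&p\text{ odd},\end{cases}\qquad \rho_p=\begin{cases}\ell^5,&p=2,\\p\,n^{1-2/p}\ell^6,&p\ge3.\end{cases}$$

## 2 Cycle-Regularized Binned Regression

The design is fixed and arbitrary. We observe $y=\mu+z$, where $\mu\in\mathbb R^n$ is arbitrary and $\mathbb Ee^{\langle u,z\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$. CBR returns
$$\hat\beta\in\arg\min_\beta\ \tfrac12\|y-X_{\rm bin}\beta\|^2+\lambda\|DX_{\rm bin}\beta\|_1.\tag{2.1}$$
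The matrix $D$ is built from two ideas.

**Slabs and cycles.** For each feature, sort the samples by bin, breaking ties by index. Cut each sorted list into consecutive groups, called *slabs*. A *cycle* is a nonzero vector $a\in\{0,\pm1,\pm2\}^n$ that has at most $\ell$ nonzero entries and sums to zero on every slab of every feature. For example, with two features, put alternating signs on four samples at the corners of a rectangle of slabs.

If each gain function is constant on those of its slabs that meet $\operatorname{supp}(a)$, then $\langle a,X_{\rm bin}\beta\rangle=0$. A cycle therefore responds only to jumps inside a few slabs. Cycles exist in every sufficiently large set of samples.

**Lemma 2.1.** *Suppose each feature has at most $N$ slabs. Then any set of more than $hN^{p/2}$ samples supports a cycle, which can be found in polynomial time.*

**Cancelling noise and rebinning.** We express the noise as a combination of cycles. A matrix $P$ records the part $Pz$ that has not yet been expressed. The squared norm of row $i$ of $P$ is the variance that white noise would leave at sample $i$, and we call it the *weight* of that sample. Each round bins the samples into slabs of roughly equal weight and removes part of the noise along disjoint cycles. As the total weight falls, the slabs become coarser.

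---

**Algorithm 1: Construction of the CBR penalty**

**Input:** bin labels. **Output:** $D$. **Initialization:** $P=I_n$, and $D$ has no rows.

While $M:=\|P\|_F^2\ge8h$, perform the following *round*.

1. *(Rebin.)* Let $v_i$ be row $i$ of $P$, and let $w_i=\|v_i\|^2$. Set $N=\lfloor(M/(8h))^{2/p}\rfloor$ and $W=M/N$. Cut each feature into at most $N$ slabs of weight at most $W+1$. Give every slab charge zero, and mark every sample available.
2. While the available samples have total weight at least $M/2$:
   - (a) *(Select.)* Start with $F=\emptyset$. Scan the available samples of positive weight in nondecreasing order of weight. Add $i$ to $F$ if the squared distance from $v_i$ to $\operatorname{span}\{v_{i'}:i'\in F\}$ is at least $w_i/2$.
   - (b) *(Find a cycle.)* Find a cycle $a$ supported in $F$. Let $\omega$ be the largest weight on its support.
   - (c) *(Record.)* Append the row $d=\frac{\sqrt\omega}{8\ell}a$ to $D$, and set $u=P^\top a/\|P^\top a\|$.
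   - (d) *(Charge.)* Add $\omega$ to the charge of each slab meeting $\operatorname{supp}(a)$. Mark as unavailable the samples in $\operatorname{supp}(a)$ and those in any slab with charge at least $2pW$.
3. *(Update.)* Replace $P$ by $P-\sum du^\top$, summing over the cycles of this round.

---

The method has three useful properties.

- The penalty uses neither the responses nor the number of jumps.
- The matrix $D$ has only $O(n\ell^3)$ nonzero entries.
- The fit remains additive, so each $\hat\beta^j$ can be plotted. We do not claim that $\hat\beta$ has few jumps.

## 3 Main results

This section addresses three questions.

- Which properties of a penalty give a fast rate?
- Does Algorithm 1 provide them for every design?
- Could a standard method do as well?

The following condition takes the place of the restricted gradient correlation condition of [1]. It constrains the penalty, which we are free to choose.

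**Definition 3.1 (Calibrated penalty).** A matrix $D\in\mathbb R^{T\times n}$ is *$(\kappa,\tau)$-calibrated* if the following hold.

1. $I_n=D^\top U+P$, where $U$ has unit-norm rows and $\|P\|_F^2\le\tau$.
2. For every $\beta$ and every $\Delta\in\mathbb R^n$, the set $S=\operatorname{supp}(DX_{\rm bin}\beta)$ satisfies
$$\|(D\Delta)_S\|_1\le\sqrt{\kappa\|\beta\|_{PC}}\;\|\Delta\|.$$

### 3.1 Statistical guarantees

We state a general result first and then apply it to Algorithm 1. Complete proofs are in the appendices.

**Theorem 3.2.** *Let $D$ be $(\kappa,\tau)$-calibrated, let $\delta\in(0,1)$, and set $\lambda=\sigma\sqrt{2\log(2(T+n)/\delta)}$. With probability at least $1-\delta$, simultaneously for all $\beta$,*
$$\|X_{\rm bin}\hat\beta-\mu\|^2\le\|X_{\rm bin}\beta-\mu\|^2+\lambda^2\big(8\kappa\|\beta\|_{PC}+2\tau\big).$$

**Theorem 3.3 (Main result).** *For every design and every binning, Algorithm 1 runs in polynomial time and returns a $(C\rho_p,8h)$-calibrated matrix with at most $Cn\ell^3$ nonzero entries. Consequently, with $\lambda$ as above and probability at least $1-\delta$, for all $\beta$,*
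$$\frac{\|X_{\rm bin}\hat\beta-\mu\|^2}{n}\le\frac{\|X_{\rm bin}\beta-\mu\|^2}{n}+C\sigma^2\,\frac{(\|\beta\|_{PC}+1)\,\rho_p\log(2n/\delta)}{n}.\tag{3.1}$$

*Proof outline.* Since $\|P\|\le1$, a total weight of $M$ cannot be concentrated in far fewer than $M$ dimensions. Step 2(a) therefore finds at least $M/4$ samples whose remaining noise is robustly linearly independent. By Lemma 2.1 these samples support a cycle, and the noise cannot cancel along it. Each round then removes a fraction of order $\ell^{-2}$ of the weight. For two features, slabs have constant weight in every round, so each jump is charged only a constant per round. Appendix C gives the details. ∎

Three remarks help to interpret (3.1).

- For $p=2$ the rate is optimal up to logarithms. Even with known jump locations, estimating $k+1$ levels costs $\sigma^2(k+1)/n$.
- The estimator also adapts to gain functions with many jumps. Two gain functions of combined total variation $V$ can be approximated with $k$ jumps to uniform error $2V/k$. Optimizing $k$ recovers the rate $n^{-2/3}$ of [4] up to logarithms, with the same $\lambda$.
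- For fixed $p$, the remainder is small once $n$ exceeds $k^{p/2}$ by a polylogarithmic factor.

Because (3.1) holds for every design, it extends to new samples from every distribution.

**Theorem 3.4 (New samples).** *Let $(x,Y)$ have any distribution on $\mathbb R^p\times[-B,B]$, and let $\mu(x)=\mathbb E[Y\mid x]$. There is a randomized predictor $\hat\mu$, using $B$ and $n-1$ independent samples and taking polynomial time per query, such that*
$$\mathbb E(\hat\mu(x)-\mu(x))^2\le10\,\mathbb E(f(x)-\mu(x))^2+CB^2\frac{(k+1)\rho_p\ell}{n}$$
*for every $k$ and every sum $f$ of univariate step functions with $k$ jumps in total.*

The individual step functions may be arbitrarily large. CBR can also select features, and it can be used in the leaves of a dyadic tree.

**Theorem 3.5 (Feature selection).** *Fix $s$ with $2\le s\le p$. Let $z\sim N(0,\sigma^2I)$ with $\sigma$ known, and let $\mu=X_{\rm bin}\beta$, where $\beta$ has at most $s$ nonconstant blocks and $k$ jumps. An estimator computable in time $(2pn)^{O(s)}$ satisfies, with probability at least $1-\delta$,*
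$$\|\hat\mu-\mu\|^2\le C_s\sigma^2\min\{(k+1)n^{1-2/s},\ (k+1)^{s-1}\}\,\ell^{s+3}\log(2pn/\delta),$$
*where $C_s$ depends only on $s$.*

For $s\ge3$, this last estimator need not be additive.

### 3.2 Limits of standard methods

Consider the estimators that minimize
$$\tfrac12\|y-\beta_0\mathbf 1-X_{\rm bin}\beta\|^2+\lambda\big(R_1(\beta^1)+R_2(\beta^2)\big)\tag{3.2}$$
over an intercept $\beta_0$ and zero-mean blocks, where $R_1,R_2$ are seminorms. They include weighted total variation, wavelet Lassos and the group Lasso.

**Theorem 3.6.** *Let $p=2$.*

(a) *It is NP-hard to decide whether $y=X_{\rm bin}\beta$ for some $\beta$ with at most $s_L$ jumps per feature.*

(b) *Let $n=b^2$ and $z\sim N(0,\sigma^2I)$. There is a design with $b$ equally filled bins per feature that has the following property. For any $R_1,R_2$, there is a signal $\mu$ with one jump per feature such that, with probability $1-o(1)$ as $b\to\infty$, the fitted values $\hat\theta$ of (3.2) satisfy*
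$$\frac{\|\hat\theta-\mu\|^2}{n}\ge\frac{\sigma^2}{400\sqrt n}\quad\text{for all }\lambda\ge0.$$

In (b), the two features rank the samples identically, except for a single sample. Even with oracle tuning, (3.2) improves on unregularized least squares by at most a constant factor.

### 3.3 Runtime analysis

We count arithmetic operations on real numbers. Algorithm 1 has $O(\ell^3)$ rounds, each with at most $n$ cycles. Step 2(a) takes $O(n^3)$ operations by Gram–Schmidt. For two features, step 2(b) is a breadth-first search, so a direct implementation takes $O(n^4\ell^3)$ operations. The penalty is computed once per design, after which (2.1) is a convex quadratic program of polynomial size. We have not optimized the constants or the logarithms.

## 4 Connection to sparse regression on graphs

Several linear inverse problems are two-feature models after relabeling. They inherit the fast rate, however ill-conditioned their measurements are.

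**Theorem 4.1.** *In each of the following models, $\mu$ can be estimated in polynomial time with squared error at most $C\sigma^2(k+1)\ell^5\log(2n/\delta)$, with probability at least $1-\delta$.*

- **Interval sums:** *$\mu_i=\sum_{t\in I_i}\gamma_t$, where $\gamma$ is $k$-sparse and the $I_i$ are arbitrary intervals.*
- **Pairwise differences:** *$\mu_i=\gamma_{u_i}-\gamma_{v_i}$ for arbitrary pairs $(u_i,v_i)$, where $\gamma$ is defined on the vertices of a known connected graph and changes across at most $k$ edges.*

## 5 Conclusions

For two binned features, arbitrary dependence costs only logarithmic factors in prediction error, even in polynomial time. Among seminorm penalties, achieving this requires one that couples the features, and short cycles supply such a penalty. Three questions remain open.

- **Three or more features:** Is the rate $k\,\mathrm{polylog}(n)/n$ attainable efficiently for every fixed $p$? Our polynomial loss comes entirely from the threshold $N^{p/2}$ in Lemma 2.1.
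- **Sparse output:** Can the fit be required to have $k\,\mathrm{polylog}(n)$ jumps?
- **Piecewise-linear gains:** Is there a counterpart for the other local model of [1]? Our cycles annihilate only functions that are constant on slabs.

## References

[1] S. Oymak, M. Mahdavi, J. Chen. Learning feature nonlinearities with non-convex regularized binned regression. arXiv:1705.07256, 2017.

[2] M. Alaya, S. Bussy, S. Gaïffas, A. Guilloux. Binarsity: a penalization for one-hot encoded features in linear supervised learning. *JMLR*, 2019.

[3] A. Petersen, D. Witten, N. Simon. Fused lasso additive model. *J. Comput. Graph. Statist.*, 2016.

[4] V. Sadhanala, R. J. Tibshirani. Additive models with trend filtering. *Ann. Statist.*, 2019.

[5] B. Ferrere, F. Gamboa, J.-M. Loubes. Minimax additive regression under unknown dependent designs. arXiv:2609.39212, 2026.

[6] D. Donoho. CART and best-ortho-basis: a connection. *Ann. Statist.*, 1997.

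[7] G. Blanchard, C. Schäfer, Y. Rozenholc, K.-R. Müller. Optimal dyadic decision trees. *Machine Learning*, 2007.

[8] S. Chatterjee, S. Goswami. Adaptive estimation of multivariate piecewise polynomials and bounded variation functions by optimal decision trees. *Ann. Statist.*, 2021.

[9] Y. Zhang, M. Wainwright, M. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*, 2014.

[10] Y. Zhang, M. Wainwright, M. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Statist.*, 2017.

[11] J. Kelner, F. Koehler, R. Meka, D. Rohatgi. On the power of preconditioning in sparse linear regression. *FOCS*, 2021.

[12] J. Kelner, F. Koehler, R. Meka, D. Rohatgi. Feature adaptation for sparse linear regression. *NeurIPS*, 2023.

[13] S. Diliberto, E. Straus. On the approximation of a function of several variables by the sum of functions of fewer variables. *Pacific J. Math.*, 1951.

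[14] T. Chu, Y. Gao, R. Peng, S. Sachdeva, S. Sawlani, J. Wang. Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions. *FOCS*, 2018.

[15] J. Kelner, L. Orecchia, A. Sidford, Z. A. Zhu. A simple, combinatorial algorithm for solving SDD systems in nearly-linear time. *STOC*, 2013.

[16] S. Kwapień, J. Mycielski. On the Kaczmarz algorithm of approximation in infinite-dimensional spaces. *Studia Math.*, 2001.

[17] R. Khandekar, S. Rao, U. Vazirani. Graph partitioning using single commodity flows. *J. ACM*, 2009.

[18] A. Naor, J. Verstraëte. Parity check matrices and product representations of squares. *Combinatorica*, 2008.

[19] J.-T. Hsieh, P. Kothari, S. Mohanty. A simple and sharper proof of the hypergraph Moore bound. *SODA*, 2023.

[20] V. Koltchinskii, K. Lounici, A. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.*, 2011.

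[21] J.-C. Hütter, P. Rigollet. Optimal rates for total variation denoising. *COLT*, 2016.

[22] A. Nemirovski. Topics in non-parametric statistics. Saint-Flour lectures, Springer, 2000.

[23] E. Dahlhaus, D. Johnson, C. Papadimitriou, P. Seymour, M. Yannakakis. The complexity of multiterminal cuts. *SIAM J. Comput.*, 1994.

[24] O. H. Madrid Padilla, J. Sharpnack, J. Scott, R. J. Tibshirani. The DFS fused lasso: linear-time denoising over general graphs. *JMLR*, 2018.

## A Proof of Lemma 2.1

Let $F$ be the given set of samples, and put $L=\ell/4$. The hypothesis forces $n\ge2$, so $L\ge4$. To avoid a clash of terms, we call cycles in a graph *circuits*, including loops and pairs of parallel edges.

**Lemma A.1.** *A multigraph with at most $n$ edges, and with more than twice as many edges as vertices, contains a circuit of length at most $L$. It can be found in polynomial time.*

*Proof.* Repeatedly delete vertices of degree at most two. The number of edges remains more than twice the number of vertices. We therefore reach a nonempty graph of minimum degree at least three, on at most $n$ vertices. If a breadth-first search to depth $L/2$ found no circuit of length at most $L$, it would reach at least $2^{L/2}>n$ distinct vertices. ∎

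Put $q=\lfloor p/2\rfloor$ and $V=N^q$. Let $A_i,B_i\in[N]^q$ list the slabs of sample $i$ in the first $q$ and the next $q$ features.

**Even $p$.** View each $i\in F$ as an edge $A_iB_i$ of a bipartite multigraph on $2V$ vertices. Since $|F|>4V$, Lemma A.1 gives a circuit, necessarily of even length. Alternating signs along it form a cycle.

**Odd $p$.** Let $c_i\in[N]$ be the slab of sample $i$ in the last feature.

Choose a maximal family of disjoint pairs $\{i,i'\}\subset F$ with $(B_i,c_i)=(B_{i'},c_{i'})$. View each pair as an edge $A_iA_{i'}$ on $V$ vertices. If there are more than $2V$ pairs, take a circuit from Lemma A.1. Summing the vectors $e_i-e_{i'}$, oriented along the circuit, gives a cycle. Otherwise, delete the paired samples, of which there are at most $4V$. Repeat with $A$ and $B$ exchanged.

If no cycle has been found, the remaining set $F'$ has $|F'|\ge|F|-8V\ge5LN^{p/2}$. Each of $(A_i,c_i)$ and $(B_i,c_i)$ determines $i$ within $F'$.

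Form a multigraph on $[N]^q\times[N]^q$. For each pair $\{i,i'\}\subset F'$ with $c_i=c_{i'}$, add an edge between $(A_i,B_{i'})$ and $(A_{i'},B_i)$. This graph has no loops, and each sample occurs in at most two edges at any given vertex. By Cauchy–Schwarz, the number of edges is at least
$$\frac12\Big(\frac{|F'|^2}{N}-|F'|\Big)\ge\frac{|F'|^2}{4N}\ge6L^2V^2.$$
Deleting vertices of low degree leaves a nonempty subgraph of minimum degree at least $6L^2$.

Fix a starting vertex in this subgraph, and consider walks that never reuse a sample. Assign the vector $e_i-e_{i'}$ to a step from $(A_i,B_{i'})$ to $(A_{i'},B_i)$, and assign to a walk the sum over its steps. This vector sums to zero on each value of $c$. Its sums on the values of $A$ and of $B$ telescope, so they depend only on the final vertex.

We construct, for each $t\le L$, a family of $2^t$ walks of length $t$ with distinct vectors. Each walk of length $t<L$ has at least $6L^2-4L\ge2L^2$ extensions. A given vector arises from at most $L^2$ extensions of walks in the family. Indeed, the last step consists of one positive and one negative coordinate, and these determine the previous vector. The family can therefore be doubled at every step.

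Since $V^2\le n^2<2^L\le16n^2$, the construction takes polynomial time, and two of the final walks end at the same vertex. The difference of their vectors is nonzero, has at most $4L=\ell$ nonzero entries, each in $\{\pm1,\pm2\}$, and sums to zero on every slab. ∎

## B Proof of Theorem 3.2

Apply the subgaussian tail bound to the rows of $U$ and to the normalized nonzero rows of $P$. With probability at least $1-\delta$,
$$\|Uz\|_\infty\le\lambda,\qquad\|Pz\|\le\lambda\|P\|_F\le\lambda\sqrt\tau.$$
Since $z=D^\top Uz+Pz$, every $\Delta$ then satisfies
$$\langle z,\Delta\rangle\le\lambda\|D\Delta\|_1+\lambda\sqrt\tau\,\|\Delta\|.\tag{B.1}$$

Fix $\beta$. Put $\theta=X_{\rm bin}\beta$, $\hat\theta=X_{\rm bin}\hat\beta$, $\Delta=\hat\theta-\theta$ and $S=\operatorname{supp}(D\theta)$. First-order optimality in (2.1) gives
$$\langle\hat\theta-\mu,\Delta\rangle\le\langle z,\Delta\rangle+\lambda\big(\|D\theta\|_1-\|D\hat\theta\|_1\big).$$
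The triangle inequality gives $\|D\Delta\|_1+\|D\theta\|_1-\|D\hat\theta\|_1\le2\|(D\Delta)_S\|_1$. Combining these with (B.1) and Definition 3.1,
$$\langle\hat\theta-\mu,\Delta\rangle\le\Gamma\|\Delta\|,\qquad\Gamma=\lambda\Big(2\sqrt{\kappa\|\beta\|_{PC}}+\sqrt\tau\Big).$$
Hence
$$\|\hat\theta-\mu\|^2-\|\theta-\mu\|^2=2\langle\hat\theta-\mu,\Delta\rangle-\|\Delta\|^2\le\Gamma^2\le\lambda^2\big(8\kappa\|\beta\|_{PC}+2\tau\big).\qquad∎$$

## C Proof of Theorem 3.3

Consider a round that starts with $\|P\|\le1$, as the first round does. Then $w_i\le1$ and $M\le n$. Since $\lfloor t\rfloor\ge t/2$ for $t\ge1$,
$$1\le W\le16h\,n^{1-2/p}.\tag{C.1}$$
The slabs in step 1 exist. If $m_i$ is the cumulative weight up to and including sample $i$ in a feature's order, put $i$ in slab $\max(1,\lceil m_i/W\rceil)$. Each slab then has weight at most $W+1$.

**Lemma C.1.** *Step 2(b) always finds a cycle, and this cycle satisfies $\|P^\top a\|^2\ge\omega/2$.*

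*Proof.* Let $\Pi$ be the projection onto the span of $\{v_i:i\in F\}$ at the end of the scan. Every available sample satisfies $\|\Pi v_i\|^2\ge w_i/2$, whether it was kept or rejected. Therefore
$$M/4\le\sum_i\|\Pi v_i\|^2=\|P\Pi\|_F^2\le\operatorname{rank}\Pi=|F|.$$
Since $M/4\ge2hN^{p/2}$, Lemma 2.1 applies.

Let $i$ be the member of $\operatorname{supp}(a)$ that was scanned last, so that $w_i=\omega$. Project $P^\top a=\sum_{i'}a_{i'}v_{i'}$ orthogonally to the vectors kept before $i$. This gives $\|P^\top a\|^2\ge a_i^2w_i/2\ge\omega/2$. ∎

**Lemma C.2.** *The updated matrix $P'$ satisfies $\|P'\|\le1$ and $\|P'\|_F^2\le\big(1-\frac1{48\ell^2}\big)M$.*

*Proof.* Index the cycles of the round by $t$. Put $\gamma_t=\|P^\top a_t\|$ and $\Omega=\sum_t\omega_t$. The update is
$$P'=(I-Q)P,\qquad Q=\sum_t\eta_ta_ta_t^\top,\qquad\eta_t=\frac{\sqrt{\omega_t}}{8\ell\gamma_t}.$$
Lemma C.1 and $\|a_t\|^2\le4\ell$ give $\eta_t\|a_t\|^2\le1$. The cycles have disjoint supports, so $0\preceq Q\preceq I$. Thus $\|P'\|\le1$. Using $(I-Q)^2\preceq I-Q$ and Lemma C.1 again,
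$$\|P'\|_F^2\le M-\sum_t\eta_t\gamma_t^2\le M-\frac{\Omega}{12\ell}.\tag{C.2}$$

It remains to bound $\Omega$ from below. When the round ends, the unavailable samples have weight greater than $M/2$. They are of two kinds.

- The supports of the cycles have total weight at most $\ell\Omega$.
- Each cycle meets at most $p\ell$ slabs, so the total charge is at most $p\ell\Omega$. At most $\ell\Omega/(2W)$ slabs therefore reach charge $2pW$. Each has weight at most $2W$, so their total weight is at most $\ell\Omega$.

Hence $\Omega\ge M/(4\ell)$. Substituting this into (C.2) proves the lemma. ∎

By induction, both lemmas apply in every round. Since $M$ starts at $n$ and the algorithm stops when $M<8h$, there are at most $48\ell^2\log n$ rounds. Each adds at most $n$ nonzero entries to $D$. This proves the claims on running time and sparsity.

**First calibration property.** Let $U$ have the recorded vectors $u$ as its rows. Summing the updates gives $I_n=D^\top U+P$ for the final $P$, and $\|P\|_F^2<8h$.

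**Second calibration property.** Let $k=\|\beta\|_{PC}$, and fix a round. Call a slab of feature $j$ *broken* if $i\mapsto\beta^j_{x_{ij}}$ is not constant on it. Slabs are consecutive in their feature's order, so at most $k$ are broken. A cycle that meets no broken slab is orthogonal to $X_{\rm bin}\beta$. Thus every row in $S$ from this round charges some broken slab.

A slab is charged only while its charge is below $2pW$, and each increment is at most one. Its final charge is therefore at most $3pW$. Let $S'$ be the set of rows in $S$ from this round. Since $\|d_t\|^2\le\omega_t/(16\ell)$, (C.1) gives
$$\sum_{t\in S'}\|d_t\|^2\le\frac{3pWk}{16\ell}\le\frac{3ph\,n^{1-2/p}k}{\ell}.$$
These rows have disjoint supports, so Cauchy–Schwarz gives
$$\sum_{t\in S'}|\langle d_t,\Delta\rangle|\le\Big(\sum_{t\in S'}\|d_t\|^2\Big)^{1/2}\|\Delta\|.$$
Summing over the rounds proves the property with
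$$\kappa=(48\ell^2\log n)^2\cdot\frac{3ph\,n^{1-2/p}}{\ell}\le C\rho_p.$$

Finally, $8h\le C\rho_p$ and $\lambda^2\le C\sigma^2\log(2n/\delta)$, so (3.1) follows from Theorem 3.2. ∎

## D Proofs of Theorems 3.4 and 3.5

### D.1 Proof of Theorem 3.4

Insert the query point among the training points at a uniformly random position. Give each distinct feature value its own bin. Replace each training response $Y_i$ by $Y_i+Bg_i$, where the $g_i$ are independent standard normal variables. Give the query an artificial response drawn uniformly from $[-B,B]$. Run CBR with $\sigma^2=2B^2$ and $\delta=1/n$, and return the fitted value at the query, clipped to $[-B,B]$.

Compare this with an ideal experiment in which the query receives its true response plus $Bg$, with $g$ standard normal. Conditionally on the features, the position and the other responses, that response has density at least
$$\frac{e^{-2}}{B\sqrt{2\pi}}\ge\frac1{10}\cdot\frac1{2B}$$
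on $[-B,B]$. The loss is nonnegative, so the actual risk is at most ten times the ideal risk.

In the ideal experiment, the $n$ observations are i.i.d. and independent of the query's position. The ideal risk is therefore the expected average in-sample error of the clipped fit. Given the features, Hoeffding's lemma shows that the noise is subgaussian with $\sigma^2=2B^2$. Clipping does not increase the error, and it limits the contribution of the failure event to $4B^2/n$. Apply (3.1) with $\beta$ given by the components of $f$, and take expectations. ∎

### D.2 Proof of Theorem 3.5

Following [22], draw $g\sim N(0,I)$ and put $y^\pm=y\pm\sigma g$. These vectors are independent, each with law $N(\mu,2\sigma^2I)$. We build candidates from $y^+$ and select among them using $y^-$.

**Candidates.** For every set $J$ of $s$ features, form two types of candidates.

1. The CBR fit using the features in $J$.
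2. For each tree obtained by recursively halving rank intervals of the first $s-2$ features of $J$, the fit that applies CBR in each leaf to the remaining two features.

For each $J$, at most $(2n)^{s-2}$ boxes can occur as leaves. At most $2(2pn)^s$ runs of CBR are therefore needed. We give each run failure probability $\delta/(4(2pn)^s)$.

**Selection.** Give a candidate $\theta_\alpha$ with $K$ leaves the code length $L_\alpha=\log(2p^s)+2K\log s$, taking $K=1$ for the first type. Listing the nodes of a tree in preorder, each marked as a leaf or by its split direction, is a prefix code over at most $s$ symbols. Hence $\sum_\alpha e^{-L_\alpha}\le1$. Let $\hat\mu$ minimize
$$\|y^--\theta_\alpha\|^2+8\sigma^2L_\alpha.$$
Apart from a constant, this criterion is additive over leaves. It can therefore be minimized by dynamic programming over boxes, as in [6].

By a union bound, with probability at least $1-\delta/2$, every candidate satisfies
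$$2|\langle y^--\mu,\theta_\alpha-\mu\rangle|\le\tfrac12\|\theta_\alpha-\mu\|^2+8\sigma^2\big(L_\alpha+\log(4/\delta)\big).$$
Comparing values of the criterion then gives, for every $\alpha$,
$$\|\hat\mu-\mu\|^2\le3\|\theta_\alpha-\mu\|^2+32\sigma^2\big(L_\alpha+\log(4/\delta)\big).\tag{D.1}$$

**Good candidates.** Let $J$ contain all nonconstant blocks. Applying (3.1) and (D.1) to the first type gives the first term of the minimum.

For the second type, halve the rank intervals of a feature until its gain function is constant on each. At most $k$ intervals are split at each depth, which produces at most $1+k\lceil\log_2n\rceil$ pieces. Doing this for each of the $s-2$ features in turn gives a tree with $K\le((k+1)\ell)^{s-2}$ leaves. In each leaf, $\mu$ is a two-feature model with at most $k$ jumps. Summing (3.1) over the leaves and applying (D.1) gives the second term. ∎

## E Proof of Theorem 3.6

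**Part (a).** Given a connected graph with vertex set $V$, three terminals $t_1,t_2,t_3$ and an integer $c\ge1$, it is NP-hard to decide whether deleting at most $c$ edges separates the terminals pairwise [23].

Take a closed walk from $t_1$ that traverses every edge exactly twice, and repeat it $|V|$ times. Let $v_1=t_1,v_2,\dots$ be the resulting vertex sequence. The bins of the first feature are the positions in this sequence, and those of the second feature are the vertices. For every position $a$, include a sample $(a,v_a)$ with response $0$. Add the samples $(1,t_2)$ and $(1,t_3)$, with responses $1$ and $2$.

A vector $\beta$ fits these data exactly if and only if
$$\beta^1_a=-\beta^2_{v_a}\ \text{ for all }a,\qquad\beta^2_{t_2}=\beta^2_{t_1}+1,\qquad\beta^2_{t_3}=\beta^2_{t_1}+2.$$
The number of jumps of $\beta^1$ is then $2|V|$ times the number of edges across which $\beta^2$ changes. These edges separate the terminals. Conversely, any separating edge set allows a valid $\beta^2$ that is constant on the remaining components. Set $s_L=2|V|c$. The constraint on $\beta^2$ is then vacuous, so an exact fit with at most $s_L$ jumps per feature exists precisely when the cut instance is positive.

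**Part (b).** By scaling, take $\sigma=1$. Sample $i<n$ has features $(i,i+1)$, and sample $n$ has features $(n,1)$. Each bin contains $b$ consecutive values. Let $s_r\in\mathbb R^b$ be the indicator of the first $r$ bins, minus $(r/b)\mathbf1$. For $1\le r<b$,
$$X_{\rm bin}(s_r,-s_r)=e_{rb}-e_n.$$
Write $R(\beta)=R_1(\beta^1)+R_2(\beta^2)$. Choose $r$ to maximize $R^*=R(s_r,-s_r)$. Let the signal be $\beta^*=t(s_r,-s_r)$, where $t$ is large and will depend only on $R$ and $n$.

Put $c=1/20$, and let $\Pi$ be the projection onto vectors that are constant on the bins of the first feature. With probability $1-o(1)$,
$$\|z\|\le2\sqrt n,\qquad|z_{rb}-z_n|\le c\sqrt b,\qquad\|\Pi z\|\ge\sqrt b/2.$$
On this event, suppose that $\Delta=\hat\theta-\mu$ has $\|\Delta\|\le c\sqrt b$ for some $\lambda$. The residual $\hat z=z-\Delta$ satisfies the optimality conditions
$$\langle\hat z,\mathbf1\rangle=0,\qquad\langle\hat z,\hat\theta\rangle=\lambda R(\hat\beta),\qquad|\langle\hat z,X_{\rm bin}v\rangle|\le\lambda R(v),\tag{E.1}$$
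the last for all $v$ with zero-mean blocks.

The bipartite graph joining bins that share a sample is connected. Hence the fitted values determine the intercept and the zero-mean blocks. It follows that $R(\hat\beta-\beta^*)\le C_R\|\Delta\|$ for a finite $C_R$ depending only on $R$ and $n$. The second identity in (E.1) now gives
$$\lambda\big(tR^*-C_Rc\sqrt b\big)\le t\langle\hat z,e_{rb}-e_n\rangle+\|\hat z\|\|\Delta\|\le3ct\sqrt b+3n.$$
If $R^*>0$, choosing $t$ large enough yields $\lambda R^*\le4c\sqrt b$. This inequality is trivial if $R^*=0$.

Apply the last condition in (E.1) with $v=(s_{r'},0)$. By the choice of $r$, every partial sum $\sum_{i\le r'b}\hat z_i$ has absolute value at most $4c\sqrt b$. Every bin sum therefore has absolute value at most $8c\sqrt b$, and so $\|\Pi\hat z\|\le8c\sqrt b$. Thus
$$\|\Delta\|\ge\|\Pi z\|-\|\Pi\hat z\|\ge(\tfrac12-8c)\sqrt b>c\sqrt b,$$
a contradiction. Hence $\|\Delta\|^2>b/400$ for every $\lambda$. ∎

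## F Proof of Theorem 4.1

For interval sums, let $G(t)=\sum_{t'\le t}\gamma_{t'}$, which has at most $k$ jumps. If $I_i=(l_i,r_i]$, then $\mu_i=G(r_i)-G(l_i)$. This is a model in the two features $(r_i,l_i)$ with at most $2k$ jumps.

For pairwise differences, number the vertices in order of first visit by a depth-first search, as in [24]. This order is a subsequence of a walk that traverses each edge at most twice, so $\gamma$ has at most $2k$ jumps along it. Thus $\mu$ is a model in the two features $(u_i,v_i)$ with at most $4k$ jumps.

In both cases, the claim follows from Theorem 3.3. ∎
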